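\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assump}[theo]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\pz}{{\pi^{(0)}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Does It Pay to Recalibrate Merton's Strategy\\ in a Slowly Varying Stochastic Environment?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When return and volatility are driven by a factor with time scale $1/\delta$, the Merton strategy recalibrated at every instant is known to be optimal up to an error of order $\delta$. The Merton strategy that is calibrated once and never updated turns out to be accurate to the same order. We compare the two at order $\delta$, for utilities with Lipschitz risk tolerance and under integrability conditions on the market. If the elasticity of the expected return with respect to the volatility lies in $[0,1]$, in particular if only the volatility moves, recalibration wins for every such utility, horizon, wealth and correlation. If only the expected return moves, the same holds exactly when the factor and the asset are uncorrelated. At any nonzero correlation, there are long horizons and utilities for which recalibrating multiplies the loss by an arbitrarily large factor. This cannot occur when the slope of the risk tolerance stays on one side of $1$. Finally, we work out the case of power utility in closed form.
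\end{abstract}

\section{Introduction}

Merton \cite{Me} solved the portfolio problem for constant return and volatility. When these parameters move, a common practice is to insert their current values in his formula. Fouque, Sircar and Zariphopoulou \cite{FSZ} derived this rule as the leading term of a slow scale expansion. Fouque and Hu \cite{FH} proved, for general utilities, that it is optimal to first order within a family of feedback strategies. Fouque, Hu and Sircar \cite{FHS} extended this to all admissible Markovian strategies under boundedness conditions, with an error of order $\delta$. In this paper we ask whether the updating itself does any good.

The model is that of \cite{FH}. The interest rate is zero, and the asset and the factor follow
\begin{align}
\ud S_t&=\mu(Z_t)S_t\ud t+\sigma(Z_t)S_t\ud W_t,\\
\ud Z_t&=\delta c(Z_t)\ud t+\sqrt\delta\, g(Z_t)\ud W^Z_t,\qquad Z_0=z.\label{eq_Z}
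\end{align}
Here $W^Z=\rho W+\sqrt{1-\rho^2}\,W^\perp$, the Brownian motions $W$ and $W^\perp$ are independent, and $|\rho|<1$. Investing the amount $\pi_t$ in the asset produces the wealth
\[
\ud X_t^\pi=\pi_t\bigl(\mu(Z_t)\ud t+\sigma(Z_t)\ud W_t\bigr),\qquad X_0^\pi=x>0 .
\]
A progressively measurable $\pi$ is admissible if $\int_0^T\pi_t^2\ud t<\infty$ and $X^\pi\ge0$. We write $V^{\pi,\delta}=\EE[U(X^\pi_T)]$, and $V^\delta$ for the supremum over all admissible $\pi$.

Let $\lambda=\mu/\sigma$, and let $R(t,x;l)$ be the risk tolerance of the Merton value function with constant Sharpe ratio $l$. The strategy studied in \cite{FH} and its counterpart without updating are
\begin{equation}
\pi^{(0)}_t=\frac{\lambda(Z_t)}{\sigma(Z_t)}R\bigl(t,X_t;\lambda(Z_t)\bigr),\qquad
\bar\pi_t=\frac{\lambda(z)}{\sigma(z)}R\bigl(t,X_t;\lambda(z)\bigr).
\end{equation}
An investor who uses $\bar\pi$ never looks at the factor again. Nevertheless, we shall see that both strategies are within $\mathcal O(\delta)$ of $V^\delta$. The first order theory therefore cannot rank them, and the relevant quantity is
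\begin{equation}\label{def_ell}
\ell:=\lim_{\delta\to0}\frac{V^{\pz,\delta}-V^{\bar\pi,\delta}}{\delta}.
\end{equation}
Its sign depends on the risk tolerance $R(x)=-U'(x)/U''(x)$ and on how return and volatility move together. When $\sigma'(z)\neq0$, we measure the latter by the elasticity
\[
\eta=\frac{\mu'(z)/\mu(z)}{\sigma'(z)/\sigma(z)} .
\]
We prove the following.

\begin{theo}\label{thm_main}
Let Assumptions \ref{as_U} and \ref{as_Z} hold, with $g(z)\ne0$ and $(\mu'(z),\sigma'(z))\neq(0,0)$. Then $V^\delta-V^{\pz,\delta}$ and $V^\delta-V^{\bar\pi,\delta}$ are $\mathcal O(\delta)$, and the limit \eqref{def_ell} exists. Moreover:
\begin{enumerate}[(i)]
\item If $\sigma'(z)\neq0$ and $0\le\eta\le1$, then $\ell>0$, whatever $U$, $T$, $x$ and $\rho$.
\item If $\lambda'(z)\sigma'(z)\le0$, and either $R'\ge1$ everywhere or $R'\le1$ everywhere, then $\ell>0$, whatever $T$, $x$ and $\rho$.
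\item Let $\sigma'(z)=0$. If $\rho=0$, then $\ell>0$, whatever $U$, $T$ and $x$. If $\rho\ne0$, fix $A>1$ and $\kappa_0\in(0,1)$. For every sufficiently large $T$ and every $x$, there is a $C^\infty$ utility with $U(0+)$ finite and $|R'-1|\le\kappa_0$ such that
\[
\lim_{\delta\to0}\frac{V^\delta-V^{\pz,\delta}}{V^\delta-V^{\bar\pi,\delta}}>A .
\]
In particular, $\ell<0$ for this utility.
\item If $\sigma'(z)\ne0$, $3/2<\eta<2$, $\rho\neq0$ and $U(x)=x^\gamma/\gamma$ with $0\ne\gamma<1$, then $\ell<0$ for all sufficiently large $T$.
\end{enumerate}
\end{theo}

Thus, for small $\delta$, tracking the volatility alone ($\eta=0$) helps every investor in our class. Tracking the expected return alone can hurt, even though the factor is observed without error and trading is free. Part (ii) covers both families of utilities exhibited in \cite{FH}, see Remark \ref{rem_fam}. Part (iii) shows that its hypothesis cannot be weakened to $R'\ge1-\kappa_0$ or to $R'\le1+\kappa_0$.

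\begin{rem}[Earlier work]
Welfare costs of rules that omit timing or hedging have been computed for parametric preferences, for instance in \cite{CV,LM,MM} and recently in \cite{EL}. The constant parameter Merton problem is also the zeroth order term of the expansion in \cite{LS}. We know of no earlier ranking of $\pz$ and $\bar\pi$ for general utilities.

Second order expansions of the optimal value with respect to the Sharpe ratio are due to \cite{LMZ} for power utility and to Mostovyi and S\^irbu \cite{MS} for general utility. Our loss formula, Theorem \ref{thm_loss}, rests on the idea of \cite{MS}, a martingale representation under the risk tolerance measure of Kramkov and S\^irbu \cite{KS}. We prove it directly, since we need it for two suboptimal strategies and for a perturbation that is not linear. The main contribution is the determination of the sign of $\ell$, which is not apparent from that formula. For this we use that, under the new measure, $W$ is a F\"ollmer process \cite{Fo}. The calculus of its conditional moments is familiar from stochastic localization \cite{El}, and Lemma \ref{lem_bell} is an instance of Burkholder's method of special functions \cite{Bu}. The role of the condition $R'\gtrless1$ in hedging demands goes back at least to Gollier \cite{Go}.
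\end{rem}

\noindent{\bf Organization of the paper.} Section \ref{sec_pre} contains the assumptions and the change of measure. The losses of the two strategies are computed in Section \ref{sec_loss} and compared in Section \ref{sec_comp}, which proves parts (i)--(iii) of Theorem \ref{thm_main}. Section \ref{sec_ex} treats power utility and proves part (iv). Section \ref{sec_con} concludes. Two pointwise inequalities are proved in the appendices.

\section{Preliminaries and Assumptions}\label{sec_pre}

Throughout, $s=T-t$ is the remaining time. We denote by $N$ a standard normal variable, and by $\phi$ and $\Phi$ its density and distribution function. Constants $C$ may change from line to line and never depend on $\delta$.

\subsection{Assumptions on the Utility}

\begin{assump}\label{as_U}
$U\in C^3(0,\infty)$, $U'>0$ and $U''<0$. The risk tolerance satisfies $R(0+)=0$ and $|R'|\le K$ for some $K>1$.
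\end{assump}

This is weaker than \cite[Assumption 2.5]{FH}. It gives $R(x)\le Kx$. Integrating $(\log U')'=-1/R$, we obtain the Inada conditions and
\begin{equation}\label{eq_growth}
U(x)\le C(1+x^{1-1/K}).
\end{equation}
We write $I=(U')^{-1}$ and $\widetilde U(y)=\sup_{x>0}(U(x)-xy)$.

\begin{rem}\label{rem_fam}
The two families of \cite[Proposition 2.9]{FH} satisfy $R'\geq1$ when $U(0+)$ is finite, as is assumed there. For averages of powers this is shown in \cite[Appendix A]{FH}. If $I(y)=\int y^{-a}\nu(\mathrm da)$, then $\int_1^\infty I(y)\ud y=\widetilde U(1)-U(0+)<\infty$ forces $\nu([0,1])=0$. Hence $R'(I(y))=\int a^2y^{-a}\nu(\mathrm da)/\int ay^{-a}\nu(\mathrm da)\ge1$.
\end{rem}

\subsection{Merton Problem with Constant Coefficients}

Let $M(t,x;l)$ be the Merton value function, so that $R(t,x;l)=-M_x/M_{xx}$. Put
\[
H(t,\xi;l)=\EE\bigl[I(e^{-\xi-l\sqrt sN})\bigr],\qquad h=H_\xi,\qquad r=h_\xi/h .
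\]
Then $H_t+\frac12l^2H_{\xi\xi}=0$, and $H(t,\cdot\,;l)$ increases from $0$ to $\infty$. The martingale solution of the Merton problem gives (see \cite[Lemma 1 and Proposition 3]{KZ} or \cite[Proposition 3.3]{FH})
\begin{equation}\label{eq_H}
M_x(t,H;l)=e^{-\xi-l^2s/2},\qquad R(t,H;l)=h,\qquad R_x(t,H;l)=r .
\end{equation}
At time $T$ we have $r=R'(I(e^{-\xi}))$. The bound $|h_\xi|\le Kh$ is preserved by convolution, so $|r|\le K$ at all times. Thus $R(t,\cdot\,;l)$ is $K$-Lipschitz and $0<R(t,x;l)\le Kx$. In particular, $\pz$ and $\bar\pi$ define unique positive wealth processes.

The identity in the next lemma is equivalent to \cite[Proposition 3.6]{FH}.

\begin{lem}\label{lem_vega}
For $t<T$, $l>0$ and $x=H(t,\xi;l)$,
\[
\partial_l\log\bigl(lR(t,x;l)\bigr)=\frac{1+l^2s\,r_\xi(t,\xi;l)}{l}.
\]
This is bounded uniformly in $(t,x)$ when $l$ stays in a compact subset of $(0,\infty)$.
\end{lem}
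\begin{proof}
Differentiate $R(t,H;l)=h$ in $l$, using $H_l=ls\,h_\xi$ and $h_l=ls\,h_{\xi\xi}$. This gives $R_l/R=ls(h_{\xi\xi}/h-r^2)=ls\,r_\xi$. Next, $l\sqrt s\,h_{\xi\xi}(t,\xi)=\EE[N h_\xi(T,\xi+l\sqrt sN)]$. Since $\log h(T,\cdot)$ is $K$-Lipschitz, this expectation is at most $Ch(t,\xi)$ in absolute value.
\end{proof}

\subsection{Assumptions on the State Processes}

\begin{assump}\label{as_Z}
\begin{enumerate}[(i)]
\item For each $\delta\in(0,1]$, equation \eqref{eq_Z} has a unique strong solution in an open interval. On this interval $c$ and $g$ are continuous, $\mu$ and $\sigma$ are $C^1$, and $\sigma>0$. At the starting point, $\mu(z)>0$.
\item For all $k,T>0$, $\ \limsup_{\delta\to0}\EE\exp\bigl(k\int_0^T\lambda^2(Z_t)\ud t\bigr)<\infty$.
\item If $U(0+)=-\infty$, then $\lambda$ and $\sigma$ are bounded, and $x^nU(x)\to0$ as $x\to0$ for some $n$.
\end{enumerate}
\end{assump}

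We set $\lambda_0=\lambda(z)$, $\sigma_0=\sigma(z)$ and
\begin{equation}
\alpha=g(z)\lambda'(z),\qquad \beta=-g(z)\lambda_0\,\sigma'(z)/\sigma_0 .
\end{equation}
If $\sigma'(z)\neq0$, then $\alpha=(1-\eta)\beta$. If $\lambda'(z)\sigma'(z)\le0$, then $\alpha\beta\ge0$. From now on $H$, $h$ and $r$ are taken at $l=\lambda_0$.

\subsection{The Risk Tolerance Measure}\label{sec_meas}

Define $\xi_0$ by $H(0,\xi_0)=x$, and let $\xi^0_t=\xi_0+\lambda_0^2t+\lambda_0W_t$. Set $F_0=(RM_x)(0,x;\lambda_0)>0$ and
\[
f(t,w)=F_0^{-1}e^{-\xi-\lambda_0^2s/2}h(t,\xi)\quad\text{at}\quad\xi=\xi_0+\lambda_0^2t+\lambda_0w .
\]
The heat equation for $h$ and \eqref{eq_H} give
\begin{equation}\label{eq_f}
f_t+\tfrac12f_{ww}=0,\qquad f(0,0)=1,\qquad f_w/f=\lambda_0(r-1).
\end{equation}
Let $\hP$ be the probability measure with density $f(T,W_T)$. Under $\hP$, the process $B_t=W_t-\int_0^t(f_w/f)(t',W_{t'})\ud t'$ is a Brownian motion, and $W^\perp$ is a Brownian motion independent of $W$. We write $\LL=\partial_t+(f_w/f)\partial_w+\frac12\partial_{ww}$.

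Given $W_t=w$, the increment $D=W_T-W_t$ has $\hP$-density proportional to $f(T,w+y)e^{-y^2/2s}$. Denote the mean under this law by $\langle\cdot\rangle$, and put $m_j=\langle D^j\rangle$. We shall use the following functions of $(t,w)$:
\begin{equation}\label{def_mom}
\begin{gathered}
u=\langle D\rangle,\qquad \kappa=\Var(D),\qquad \Gamma=\frac\kappa s,\qquad b=\frac{\Cov(D,D^2)}{2s},\\
q=\frac{2b}{\Gamma}-u,\qquad P=\frac{\Var(D^2)-u\Cov(D,D^2)}{s^2}.
\end{gathered}
\end{equation}
Inside expectations and stochastic integrals they are evaluated at $(t,W_t)$.

Since $\log f(T,\cdot)$ is Lipschitz, the density of $D/\sqrt s$ lies between $C^{-1}e^{-C|y|}\phi(y)$ and $Ce^{C|y|}\phi(y)$. Hence $\Gamma$, $1/\Gamma$ and $P$ are bounded, and $u$, $b$ and $q$ are $\mathcal O(\sqrt s)$, uniformly in $w$. All of them are smooth for $t<T$. These bounds justify the uses of It\^o's formula below up to time $T$, and they make the stochastic integrals true martingales.

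\begin{lem}\label{lem_id}
For $t<T$ we have $f_w/f=u/s$, and
\begin{gather}
u_w=\Gamma-1,\qquad (m_2)_w=2b-2u,\qquad \kappa_w=2b-2u\Gamma=\Gamma(q-u),\label{id1}\\
(f\Gamma)_w=f\Gamma q/s,\qquad 2(fb)_w=f\,(P-2\Gamma),\label{id2}\\
\LL u=-\frac us,\qquad \LL m_2=1-\frac{2m_2}s,\qquad \LL\kappa=-\Gamma^2,\qquad \LL(2sb)=2\Gamma u-4b-2\Gamma b,\label{id3}\\
sP\ge\Gamma q(q+u).\label{id4}
\end{gather}
\end{lem}
\begin{proof}
Differentiating the heat kernel gives
\[
\frac{f_w}f=\frac us,\qquad \frac{f_{ww}}f=\frac{m_2-s}{s^2},\qquad \frac{f_{www}}f=\frac{m_3-3su}{s^3},\qquad (m_j)_w=\frac{m_{j+1}-um_j}{s}-jm_{j-1}.
\]
This yields \eqref{id1} and the first part of \eqref{id2}. Applied to $2sb=m_3-um_2$, it yields
\[
(2sb)_w+2bu=\frac{m_4-um_3-m_2\kappa}s-2\kappa=s(P-2\Gamma),
\]
which is the second part of \eqref{id2}.

The three ratios above are annihilated by $\LL$. This gives $\LL u$, $\LL m_2$ and $\LL m_3=3u-3m_3/s$. The remaining formulas in \eqref{id3} follow from $\LL(\varphi\psi)=\varphi\LL\psi+\psi\LL\varphi+\varphi_w\psi_w$.

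Finally, $\Cov(D,D^2)=\kappa(q+u)$, so $\Var(D^2)\ge\kappa(q+u)^2$ by Cauchy--Schwarz. This is \eqref{id4}.
\end{proof}

By \eqref{eq_f} and \eqref{id1}, the factor appearing in Lemma \ref{lem_vega} is
\begin{equation}\label{eq_Gam}
1+\lambda_0^2s\,r_\xi(t,\xi_t^0)=\Gamma(t,W_t).
\end{equation}

\begin{lem}\label{lem_rep}
For every $\rho\in[-1,1]$,
\[
\int_0^TW^Z\ud W=\frac\rho2\bigl(m_2(0,0)-T\bigr)+\int_0^T(\Gamma W^Z+\rho b)\ud B+\sqrt{1-\rho^2}\int_0^Tu\ud W^\perp .
\]
\end{lem}
\begin{proof}
Apply It\^o's formula to $\int_0^tW^Z\ud W+W^Z_tu+\frac\rho2(m_2-s)$, with $\ud W=\ud B+(u/s)\ud t$. By \eqref{id1} and \eqref{id3}, the drift is $\rho(u^2/s+\Gamma-m_2/s)=0$, and the martingale part is as stated. The last two terms vanish at $t=T$.
\end{proof}

\section{Second Order Losses of $\pz$ and $\bar\pi$}\label{sec_loss}

\begin{theo}\label{thm_loss}
Under Assumptions \ref{as_U} and \ref{as_Z},
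\[
V^\delta-V^{\pz,\delta}=\tfrac12F_0L_0\,\delta+o(\delta),\qquad V^\delta-V^{\bar\pi,\delta}=\tfrac12F_0\bar L\,\delta+o(\delta),
\]
where
\[
L_0=\rho^2\alpha^2\,\hE\int_0^Tb^2\ud t,\qquad \bar L=\hE\int_0^T\bigl((\alpha\Gamma+\beta)W^Z_t+\rho\alpha b\bigr)^2\ud t .
\]
In particular, $\ell=\frac12F_0(\bar L-L_0)$.
\end{theo}

\begin{proof}
We measure each strategy against a single dual bound. Put $\eps=\sqrt\delta$. Arrows denote convergence in every $L^p(\PP)$ with $p<\infty$, or in every $L^p(\mathrm dt\otimes\PP)$ for processes.

\emph{Step 1: Stopping the factor.} Let $\tau$ be the exit time of $Z$ from a compact neighborhood of $z$ on which $\lambda\ge\lambda_0/2$. By the Burkholder--Davis--Gundy inequality, $\sup_{t\le T}|Z_{t\wedge\tau}-z|$ is $\mathcal O(\eps)$ in every $L^p$. Hence $\PP(\tau\le T)=\mathcal O(\delta^k)$ for all $k$, and $(Z_{t\wedge\tau}-z)/\eps\to g(z)W^Z_t$. Until Step 5 we work in the market with coefficients $\lambda_t=\lambda(Z_{t\wedge\tau})$ and $\sigma_t=\sigma(Z_{t\wedge\tau})$. They satisfy
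\[
\frac{\lambda_t-\lambda_0}\eps\to\alpha W^Z_t,\qquad \frac{\lambda_0}\eps\Bigl(\frac{\sigma_t}{\sigma_0}-1\Bigr)\to-\beta W_t^Z .
\]

\emph{Step 2: The wealth.} Consider a strategy of the form $\sigma_t\pi_t=\theta_tR(t,X_t;\lambda_0)$, with $\theta$ bounded uniformly in $\delta$. Write $X_t=H(t,\xi_t)$. It\^o's formula gives
\begin{equation}\label{eq_xi}
\ud(\xi_t-\xi^0_t)=(\theta_t-\lambda_0)\ud W_t+\bigl[\theta_t\lambda_t-\lambda_0^2-\tfrac12(\theta_t^2-\lambda_0^2)\,r(t,\xi_t)\bigr]\ud t .
\end{equation}
The function $r$ is bounded and continuous. So $\theta\to\lambda_0$ implies $\xi\to\xi^0$. If moreover $(\theta-\lambda_0)/\eps\to\vartheta$, then \eqref{eq_xi} and \eqref{eq_f} give
\begin{equation}\label{eq_xi1}
\frac{\xi_T-\xi_T^0}\eps\to\int_0^T\vartheta\ud B+\lambda_0\alpha\int_0^TW^Z\ud t .
\end{equation}
We apply this to three strategies.
\begin{enumerate}[(a)]
\item For $\bar\pi$, we have $\theta_t=\lambda_0\sigma_t/\sigma_0$ and $\vartheta=-\beta W^Z$.
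\item For $\pz$, we have $\theta_t=\lambda_tR(t,X_t;\lambda_t)/R(t,X_t;\lambda_0)$. Lemma \ref{lem_vega} gives $|\theta_t-\lambda_0|\le C|\lambda_t-\lambda_0|$, so $\xi\to\xi^0$. The same lemma, \eqref{eq_Gam} and the mean value theorem then give $\vartheta=\alpha\Gamma W^Z$.
\item Define a corrected strategy $\pi^c$ by $\theta_t=\lambda_0+(\lambda_t-\lambda_0)\Gamma+\eps\rho\alpha b$. Here $\vartheta=\vartheta^*:=\alpha(\Gamma W^Z+\rho b)$.
\end{enumerate}

\emph{Step 3: The dual bound.} Let $\nu=-\alpha\sqrt{1-\rho^2}\,u$ and $c_0=-\frac12\alpha\rho(m_2(0,0)-T)$. With $\mathcal E$ the stochastic exponential, put
\[
Y=y\,\mathcal E\Bigl(-\int\lambda_t\ud W-\eps\int\nu\ud W^\perp\Bigr),\qquad y=e^{-\xi_0-\lambda_0^2T/2-\eps c_0},\qquad \mathcal D^\delta=\EE[\widetilde U(Y_T)]+xy .
\]
For every admissible $\pi$, the product $X^\pi Y$ is a nonnegative local martingale. Hence $V^\delta\le\mathcal D^\delta$. The variable $\zeta=-\log Y_T$ satisfies
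\[
\frac{\zeta-\xi^0_T}\eps\to c_0+\alpha\int_0^TW^Z\ud W+\lambda_0\alpha\int_0^TW^Z\ud t+\int_0^T\nu\ud W^\perp
=\int_0^T\vartheta^*\ud B+\lambda_0\alpha\int_0^TW^Z\ud t,
\]
where the equality is Lemma \ref{lem_rep}. Together with \eqref{eq_xi1}, this gives $(\xi_T-\zeta)/\eps\to\int_0^T(\vartheta-\vartheta^*)\ud B$.

\emph{Step 4: The duality gap.} For our three strategies, $XY$ is a stochastic exponential with bounded integrands, hence a martingale. Since $U'(X_T)=e^{-\xi_T}$,
\[
\mathcal D^\delta-V^{\pi,\delta}=\EE\bigl[\widetilde U(Y_T)+X_TY_T-U(X_T)\bigr]=\EE\int_\zeta^{\xi_T}(e^{-\zeta}-e^{-a})\,h(T,a)\ud a .
\]
The last integral is at most $Ce^{C(|\xi_T|+|\zeta|)}(\xi_T-\zeta)^2$. Both $\xi_T$ and $\zeta$ are terminal values of It\^o processes with uniformly bounded coefficients, so this bound divided by $\delta$ is bounded in $L^2$. Since $e^{-\xi^0_T}h(T,\xi_T^0)=F_0f(T,W_T)$, Taylor's formula and the It\^o isometry under $\hP$ give
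\begin{equation}\label{eq_gap}
\mathcal D^\delta-V^{\pi,\delta}=\tfrac12F_0\,\delta\;\hE\int_0^T(\vartheta-\vartheta^*)^2\ud t+o(\delta).
\end{equation}

\emph{Step 5: Removing the stopping.} In the original market, define $Y$ and $\mathcal D^\delta$ with $\lambda(Z_t)$ in place of $\lambda_t$, and define $\pi^c$ with the same $\theta$ as in (c). We still have $V^\delta\le\mathcal D^\delta$. On $\{\tau>T\}$, the process $Y$ and the three wealth processes agree with their stopped versions. By H\"older's inequality, \eqref{eq_gap} carries over once $\widetilde U(Y_T)$ and the three variables $U(X_T)$ are bounded in some $L^p$ with $p>1$, in both markets, as $\delta\to0$.

By Assumption \ref{as_Z}(ii), $Y_T$ has bounded moments of every real order. This settles $\widetilde U(Y_T)$, because $U(1)-y\le\widetilde U(y)\le C(1+y^{1-K})$ by \eqref{eq_growth}. For $0<a<1$,
\[
\EE[X_T^a]\le\bigl(\EE[X_TY_T]\bigr)^a\bigl(\EE[Y_T^{-a/(1-a)}]\bigr)^{1-a}\le C .
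\]
By \eqref{eq_growth}, this settles $U(X_T)^+$. If $U(0+)$ is finite, $U^-$ is bounded. Otherwise Assumption \ref{as_Z}(iii) applies. Then $|\sigma\pi|\le CX$ and $\lambda$ is bounded, so $X_T$ has bounded negative moments of every order, which settles $U(X_T)^-$.

Finally, $V^{\pi^c,\delta}\le V^\delta\le\mathcal D^\delta$, so \eqref{eq_gap} for $\pi^c$ gives $V^\delta=\mathcal D^\delta+o(\delta)$. The theorem is \eqref{eq_gap} for $\pz$ and $\bar\pi$.
\end{proof}

\section{Comparison of the Two Strategies}\label{sec_comp}

Replacing $W_t$ by $W_{Tt}/\sqrt T$ and $f(T,\cdot)$ by $f(T,\sqrt T\,\cdot)$ divides both $L_0$ and $\bar L$ by $T^2$. We therefore take $T=1$, so that $s=1-t$. All time integrals in this section are over $[0,1]$ unless indicated otherwise. Apart from monotonicity in Section \ref{sec_ii}, the only property of $f(1,\cdot)$ that we use is that its logarithm has a bounded continuous derivative.

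Since $W^\perp$ is independent of $W$ under $\hP$,
\begin{equation}\label{eq_dec}
\bar L-L_0=(1-\rho^2)\int t\,\hE[(\alpha\Gamma+\beta)^2]\ud t+\rho^2J,
\end{equation}
where
\[
J=\int\hE\bigl[(\alpha\Gamma+\beta)^2W^2+2\alpha(\alpha\Gamma+\beta)Wb\bigr]\ud t .
\]
In cases (i)--(iii) of Theorem \ref{thm_main} we have $\alpha\beta\ge0$ and $(\alpha,\beta)\ne(0,0)$. As $\Gamma>0$, the first term of \eqref{eq_dec} is then strictly positive. This proves the statement for $\rho=0$ in (iii). For (i) and (ii), it remains to show that $J\ge0$. The difficulty is the term $Wb$, which is the interaction between recalibration and the hedging correction that both strategies omit.

\begin{lem}\label{lem_int}
We have
\begin{align}
2\hE[W_tb]&=t\,\hE[P-2\Gamma],\label{int1}\\
\int\hE[W^2-\kappa]\ud t&=\int\hE[u^2]\ud t,\label{int2}\\
J&=\int\hE\bigl[\alpha^2s(P-\Gamma)+2\alpha\beta(\Gamma W^2+Wb)+\beta^2W^2\bigr]\ud t .\label{int3}
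\end{align}
\end{lem}
\begin{proof}
Under $\hP$, the law of $W_t$ has density $f(t,\cdot)$ with respect to $\mathcal N(0,t)$. Gaussian integration by parts and \eqref{id2} give \eqref{int1}.

The density of $\hP$ depends only on $W_1$, so $W_t$ and $W_1-W_{1-t}$ have the same law. Hence $\int\hE[W^2]\ud t=\int\hE[m_2]\ud t$, which is \eqref{int2}.

By Lemma \ref{lem_id},
\begin{align*}
\LL(\kappa w^2)&=-\Gamma^2w^2+s\Gamma+w(4b-2\Gamma u),\\
\LL(2sb\,w)&=w(2\Gamma u-4b-2\Gamma b)+s(P-2\Gamma).
\end{align*}
The process $\kappa W^2+2sbW$ vanishes at $t=0$ and at $t=1$. Adding the two lines, we get
\[
\int\hE[\Gamma^2W^2+2\Gamma Wb]\ud t=\int s\,\hE[P-\Gamma]\ud t,
\]
and \eqref{int3} follows.
\end{proof}

\subsection{Arbitrary Utilities: Proof of Theorem \ref{thm_main}(i)}

The key is the following inequality, proved in Appendix \ref{app_bell}.

\begin{lem}\label{lem_bell}
Let $\Theta=\frac s3\bigl[u^2-\kappa\log(1+u^2/\kappa)\bigr]$. Then $\Theta\ge0$, and for every $\omega\in[0,1]$,
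\[
\frac\omega8\,\Gamma\,(q+u)(7q-u)+u^2+\LL\Theta\ge0 .
\]
\end{lem}

By homogeneity we may take $\beta=1$ and $\alpha=1-\eta\in[0,1]$. Put $\chi=t+\alpha s\in[0,1]$, so that $1-\chi=(1-\alpha)s$. Split the term $2\alpha\hE[Wb]$ of \eqref{int3} in proportions $\chi$ and $1-\chi$. Use $2b=\Gamma(q+u)$ in the first part and \eqref{int1} in the second. Since $\alpha^2+\alpha(1-\alpha)t=\alpha\chi$, we find
\[
J=\int\hE\Bigl[\alpha\chi\,sP+\alpha\chi\,\Gamma W(q+u)+2\alpha\Gamma W^2-\bigl(\alpha^2+2\alpha(1-\alpha)t\bigr)\kappa+W^2\Bigr]\ud t .
\]
Here $\alpha^2+2\alpha(1-\alpha)t\le\alpha(2-\alpha)\le1$. By \eqref{id4}, \eqref{int2} and $\chi\le1$,
\[
J\ge\int\hE\Bigl[\alpha\chi\,\Gamma\bigl\{q(q+u)+W(q+u)+2W^2\bigr\}+u^2\Bigr]\ud t .
\]
Minimizing over $W$ shows that the expression in braces is at least $\frac18(q+u)(7q-u)$. Lemma \ref{lem_bell} with $\omega=\alpha\chi$ now gives
\[
J\ge-\int\hE[\LL\Theta]\ud t=\Theta(0,0)\ge0,
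\]
because $\Theta$ tends to zero uniformly as $t\to1$. \qed

\subsection{Case $R'\ge1$ or $R'\le1$: Proof of Theorem \ref{thm_main}(ii)}\label{sec_ii}

By \eqref{eq_f}, the hypothesis says that $f(1,\cdot)$ is monotone. Replacing $W$ by $-W$ does not change $J$, so we may assume that it is nondecreasing. The next lemma is proved in Appendix \ref{app_mono}.

\begin{lem}\label{lem_mono}
If $f(1,\cdot)$ is nondecreasing, then $q\ge0$ and $P\ge\Gamma$ everywhere.
\end{lem}

Inserting \eqref{int1} in \eqref{int3} gives
\[
J=\int\hE\Bigl[(\alpha^2s+\alpha\beta t)(P-\Gamma)+\alpha\beta\,(2W^2-t)\Gamma+\beta^2W^2\Bigr]\ud t .
\]
Since $\alpha\beta\ge0$, it suffices to check that $\hE[(2W_t^2-t)\Gamma]\ge0$. This expectation equals $t\,\EE[(2N^2-1)\psi(N)]$ with $\psi(y)=(f\Gamma)(t,\sqrt t\,y)>0$. By \eqref{id2} and Lemma \ref{lem_mono}, $\psi$ is nondecreasing. It is therefore a nonnegative constant plus a mixture of indicators of half-lines $(a,\infty)$. We have $\EE[2N^2-1]=1$ and
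\[
\int_a^\infty(2y^2-1)\phi(y)\ud y=2a\phi(a)+\Phi(-a)>0 .
\]
The last inequality is clear for $a\ge0$. For $a<0$, it follows from $2|a|\phi(a)\le2\phi(1)<\frac12$. \qed

\subsection{Harmful Recalibration: Proof of Theorem \ref{thm_main}(iii)}

Now $\beta=0$, $\alpha\ne0$ and $\rho\neq0$. Let $\mm$ be a probability measure on $\RR$ with a finite fourth moment. Take $W_1$ with law $\mm$, and let $W_t$ be $tW_1$ plus an independent Brownian bridge. For $\mm=f(1,\cdot)\phi$, this is the law of $W$ under $\hP$, and we keep the notation $\hE$ in general. Define $\kappa$, $\Gamma$ and $b$ by \eqref{def_mom}, and set
\[
\mathcal I(\mm)=\int\hE[b^2]\ud t,\qquad \mathcal S(\mm)=\tfrac14\Var(W_1^2)+\int\hE[\kappa]\ud t .
\]
Suppose that $\mm=f(1,\cdot)\phi$. Lemma \ref{lem_rep}, applied with correlation $1$, gives $\int\hE[(\Gamma W+b)^2]\ud t=\frac14\Var(W_1^2)$. Also, $\LL\kappa=-\Gamma^2$ gives $\int t\,\hE[\Gamma^2]\ud t=\int\hE[\kappa]\ud t$. Hence
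\[
0<\bar L=\alpha^2\Bigl(\tfrac14\rho^2\Var(W_1^2)+(1-\rho^2)\int\hE[\kappa]\ud t\Bigr)\le\alpha^2\mathcal S(\mm),\qquad \frac{L_0}{\bar L}\ge\rho^2\,\frac{\mathcal I(\mm)}{\mathcal S(\mm)} .
\]
We must find a utility for which $\mathcal I/\mathcal S>A/\rho^2$.

\emph{Step 1: A two-point law.} Let $W_1=a>0$ with probability $p<\frac12$, and $W_1=-a$ otherwise. Put $\Lambda=\log\frac{1-p}p$. Since $W_1^2$ is constant, $\Var(W_1^2)=0$ and $b=-\Gamma w$. Estimating $W_1$ by $-a$, and then by $a\operatorname{sign}(W_t)$, gives $\hE[\kappa]\le4a^2\min(p,e^{-a^2t/2})$. Therefore
\[
\mathcal S(\mm)\le8p\bigl(1+\log(1/p)\bigr).
\]

The process $G_t=\hE[W_1\mid W_t]=a\tanh(aW_t/s-\Lambda/2)$ is a martingale in the filtration of $W$. It satisfies $G_0<0$ and $\ud\langle G\rangle_t=\Gamma^2\ud t$. If $t\le\frac12$ and $G_t>0$, then $W_t>\Lambda/(4a)$. By It\^o's formula for $(G^+)^2$,
\[
\mathcal I(\mm)\ge\frac{\Lambda^2}{16a^2}\,\hE\int_0^{1/2}1_{\{G_t>0\}}\Gamma^2\ud t=\frac{\Lambda^2}{16a^2}\,\hE\bigl[(G_{1/2}^+)^2\bigr].
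\]
Since $W_{1/2}$ is distributed as $(W_1+N)/2$, the right side tends to $p\Lambda^2/16$ as $a\to\infty$. Choosing $p$ small and then $a$ large, we obtain $\mathcal I(\mm)>(A/\rho^2)\,\mathcal S(\mm)$.

\emph{Step 2: Smoothing.} Let $\varphi_j$ be a smooth probability density supported in $[-1/j,1/j]$, and put
\[
\mm_j=(1-1/j)\,\mm*\varphi_j+(1/j)\,\mathcal N(1,1).
\]
Then $\mm_j\to\mm$ weakly, together with the first four moments. For $0<t<1$, the density of $W_t$ and the conditional moments of $W_1$ are built from integrals of the bounded continuous functions $y\mapsto y^ie^{-(w-ty)^2/(2ts)}$. They therefore converge pointwise. Apply Fatou's lemma to $b^2$ and to $G_t^2$, noting that $\hE[\kappa]=\hE[W_1^2]-\hE[G_t^2]$. This gives
\[
\liminf_j\mathcal I(\mm_j)\ge\mathcal I(\mm),\qquad \limsup_j\mathcal S(\mm_j)\le\mathcal S(\mm).
\]
Fix $j$ with $\mathcal I(\mm_j)>(A/\rho^2)\,\mathcal S(\mm_j)$. The density of $\mm_j$ has the form $e^k\phi$, where $k$ is smooth and $k'=1$ outside a compact set.

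\emph{Step 3: The utility.} Return to a general horizon. Let $T$ be so large that $\varsigma:=\lambda_0\sqrt T\ge\sup|k'|/\kappa_0$. Define $U$, up to an additive constant, by
\[
I(e^{-\xi})=C_0\int_{-\infty}^\xi e^{y+k(y/\varsigma)}\ud y .
\]
Then $U$ is $C^\infty$ and $R'(I(e^{-\xi}))=1+k'(\xi/\varsigma)/\varsigma$, so $|R'-1|\le\kappa_0$. Near zero, $U'$ is a multiple of $x^{-\varsigma/(1+\varsigma)}$. Hence $U(0+)$ is finite and Assumption \ref{as_U} holds.

Choose $C_0>0$ so that $H(0,-\lambda_0^2T)=x$. Then $\xi_T^0=\lambda_0W_T$, and $f(T,w)=e^{k(w/\sqrt T)}$. After rescaling, the law of $W_1$ under $\hP$ is $\mm_j$. Thus $L_0/\bar L>A$, and Theorem \ref{thm_loss} completes the proof. \qed

\begin{rem}
For this utility $R'>0$, and $R''$ has compact support in $(0,\infty)$. It therefore also satisfies the stronger conditions of \cite[Assumption 2.5]{FH}.
\end{rem}

\section{A Fully Solvable Example}\label{sec_ex}

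Let $U(x)=x^\gamma/\gamma$ with $0\neq\gamma<1$. Then $R'=1/(1-\gamma)$, and under $\hP$ the process $W$ has the constant drift $k_\gamma=\lambda_0\gamma/(1-\gamma)$. So $\Gamma=1$ and $b=k_\gamma s$, and Theorem \ref{thm_loss} gives
\begin{equation}\label{eq_pow}
L_0=\tfrac13\rho^2k_\gamma^2\alpha^2T^3,\qquad
\bar L-L_0=\tfrac12(\alpha+\beta)^2T^2+\tfrac13\rho^2k_\gamma^2(\alpha+\beta)(2\alpha+\beta)T^3 .
\end{equation}

\subsection{Proof of Theorem \ref{thm_main}(iv)}

Substituting $\alpha=(1-\eta)\beta$ in \eqref{eq_pow}, we get
\[
\bar L-L_0=\beta^2T^2(2-\eta)\Bigl[\tfrac12(2-\eta)-\tfrac13\rho^2k_\gamma^2T(2\eta-3)\Bigr].
\]
This is negative if and only if
\[
\tfrac32<\eta<2\qquad\text{and}\qquad \rho^2k_\gamma^2T>\frac{3(2-\eta)}{2(2\eta-3)} .
\]
Part (iv) follows. \qed

\medskip
For such $\eta$, the Sharpe ratio increases with the volatility while the ratio $\mu/\sigma^2$ decreases. On average under $\hP$, recalibration then moves the position in the direction opposite to the hedging demand.

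\subsection{The Chacko--Viceira Model}

The example treated in \cite[Section 5]{FH}, taken from \cite{ChV}, has a constant $\mu>0$ and
\[
\sigma(z)=z^{-1/2},\qquad c(z)=m-z,\qquad g(z)=g_0\sqrt z,\qquad 0<g_0^2\le2m .
\]
Here $\lambda^2(z)=\mu^2z$. By Jensen's inequality, $\EE\exp(k\int_0^TZ_t\ud t)\le\sup_{t\le T}\EE[e^{kTZ_t}]$. The right side is bounded for small $\delta$, by the explicit Laplace transform in \cite[Section 5.1]{FH}. So Assumption \ref{as_Z} holds whenever $U(0+)$ is finite.

Since $\eta=0$, Theorem \ref{thm_main}(i) shows that recalibration pays in this model for every utility that satisfies Assumption \ref{as_U} and has $U(0+)$ finite. For $0<\gamma<1$, formula \eqref{eq_pow} with $\alpha=\beta=\mu g_0/2$ gives
\[
\ell=\tfrac14F_0\,\mu^2g_0^2T^2\bigl(1+\rho^2k_\gamma^2T\bigr),\qquad \bar L\ge7L_0 .
\]
To leading order, recalibration removes at least six sevenths of the loss of $\bar\pi$.

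\section{Conclusion}\label{sec_con}

The first order optimality of the recalibrated Merton strategy does not come from recalibration, since a strategy that ignores the factor shares it. The value of watching the factor appears at order $\delta$, and its sign depends on what the factor moves. Under our assumptions it is positive for all utilities when only the volatility moves. When only the expected return moves and the correlation is nonzero, it is positive if $R'-1$ keeps one sign, and it can be negative otherwise.

We have not determined the full set of elasticities for which $\ell>0$ holds for all utilities, horizons and correlations. By Theorem \ref{thm_main}, it contains $[0,1]$ and is disjoint from $(3/2,2)$. Our statements are also asymptotic: how small $\delta$ must be depends on the utility and on the other data.

\appendix

\section{Proof of Lemma \ref{lem_bell}}\label{app_bell}

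Let $E(u,\kappa)=u^2-\kappa\log(1+u^2/\kappa)$, which is nonnegative. Put
\[
p=u^2/m_2,\qquad y=1-p=\kappa/m_2\in(0,1],\qquad \Lambda=-\log y\ge p .
\]
Direct differentiation gives
\[
E_u=2up,\quad E_\kappa=p-\Lambda,\quad E_{uu}=2p+4py,\quad E_{u\kappa}=-\frac{2up}{m_2},\quad E_{\kappa\kappa}=\frac{p^2}\kappa .
\]
Consequently,
\[
\tfrac12\bigl(E_{uu}u_w^2+2E_{u\kappa}u_w\kappa_w+E_{\kappa\kappa}\kappa_w^2\bigr)=p\,u_w^2+\frac{(p\kappa_w-2yu\,u_w)^2}{2\kappa}.
\]
Write $d=u-q$ and $j=1-1/\Gamma$. By \eqref{id1}, $u_w=\Gamma j$ and $\kappa_w=-\Gamma d$. Using \eqref{id3}, we obtain
\[
3\LL\Theta=-u^2+\kappa\Lambda-2pu^2+s(\Lambda-p)\Gamma^2+sp\,\Gamma^2j^2+\tfrac12\Gamma(pd+2yju)^2 .
\]
Now $\kappa\Lambda\ge\kappa p=yu^2$ and $sp\,\Gamma=yu^2$. Since $1=\Gamma(1-j)$, it follows that
\[
u^2+\LL\Theta\ge yu^2+\tfrac13\Gamma yj^2u^2+\tfrac16\Gamma(pd+2yju)^2=\Gamma Q,
\]
where
\[
Q=\tfrac13yu^2(3-3j+j^2)+\tfrac16\bigl(d+y(2ju-d)\bigr)^2\ge0 .
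\]
This proves the lemma for $\omega=0$. The inequality is affine in $\omega$, so it remains to treat $\omega=1$.

Expanding the last square and dropping the term in $y^2$ gives
\[
Q\ge\tfrac16d^2+\tfrac13y\bigl[(ju+d-\tfrac32u)^2+\tfrac34u^2+3ud-2d^2\bigr].
\]
On the other hand,
\[
\tfrac18(q+u)(7q-u)+\tfrac16d^2=\tfrac18(2u-d)(6u-7d)+\tfrac16d^2=\tfrac1{24}(6u-5d)^2 .
\]
Since $0<y\le1$, we conclude that
\[
\tfrac18(q+u)(7q-u)+Q\ge\frac y{24}\bigl[(6u-5d)^2+6u^2+24ud-16d^2\bigr]=\frac y{24}\bigl[9(d-2u)^2+6u^2\bigr]\ge0 .
\]
Multiplying by $\Gamma$ completes the proof. \qed

\section{Proof of Lemma \ref{lem_mono}}\label{app_mono}

Replacing $D$ by $D/\sqrt s$, we may take $s=1$ and $\kappa=\Gamma$. Then $D$ has density $F\phi$, where $F>0$ is $C^1$ and nondecreasing, and $F$ and $F'$ grow at most exponentially. Let $\nu(\mathrm da)=F'(a)\phi(a)\ud a$, a nonnegative measure. For polynomials $\psi$, integration by parts gives
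\[
\langle D\psi(D)\rangle=\langle\psi'(D)\rangle+\int\psi\ud\nu .
\]
Taking $\psi(a)=1$, $a-u$ and $(a-u)^2$, we get
\[
u=\nu(\RR)\ge0,\qquad \kappa-1=\int(a-u)\ud\nu,\qquad \kappa q=\langle D(D-u)^2\rangle=\int(a-u)^2\ud\nu\ge0 .
\]
This proves that $q\geq0$. Next, $P=\langle D(D-u)(D^2-m_2)\rangle$. Taking $\psi(a)=(a-u)(a^2-m_2)$ gives
\begin{equation}\label{eq_Pk}
P-\kappa=\kappa(2-\kappa)+\int(a+u)(a-u)^2\ud\nu .
\end{equation}
If $\kappa\le1$, then $\kappa(2-\kappa)\ge\kappa$. If $\kappa>1$, then $\kappa(2-\kappa)=1-(\kappa-1)^2$, and by Cauchy--Schwarz,
\[
(\kappa-1)^2\le u\int_{a>u}(a-u)^2\ud\nu\le\int_{a\ge0}(a+u)(a-u)^2\ud\nu .
\]
In both cases, with $v=|a|$, equation \eqref{eq_Pk} yields
\begin{equation}\label{eq_neg}
P-\kappa\ge\min(1,\kappa)-\int_{a<0}(v-u)(v+u)^2\ud\nu .
\end{equation}

Let $\varrho(v)=\Phi(v)/\phi(v)$. Since $F(y)\ge\int_{-\infty}^yF'(a)\ud a$, every $\psi\geq0$ satisfies $\langle\psi(D)\rangle\ge\int_{a<0}F'(a)\int_a^\infty\psi\phi\ud y\ud a$. Taking $\psi=1$ and $\psi(y)=(y-u)^2$, we obtain
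\[
1\ge\int_{a<0}\varrho(v)\ud\nu,\qquad \kappa\ge\int_{a<0}\bigl[(1+u^2)\varrho(v)-v-2u\bigr]\ud\nu .
\]
Also, $(v-u)(v+u)^2\le v^3+v^2u-vu^2\le\frac54v^3$. By \eqref{eq_neg}, it therefore suffices to show that, for $u,v\ge0$,
\begin{equation}\label{eq_two}
\varrho\ge\tfrac54v^3\qquad\text{and}\qquad(\varrho-v-v^3)-(2+v^2)u+(\varrho+v)u^2\ge0 .
\end{equation}

We have $\varrho'=1+v\varrho$ and $\varrho(0)=\sqrt{\pi/2}>\frac54$. So the Taylor coefficients of $\varrho$ are positive, and
\[
\varrho\ge\tfrac54+v+\tfrac58v^2+\tfrac13v^3+\tfrac5{32}v^4+\tfrac1{15}v^5\ge\tfrac54+v+\tfrac{23}{24}v^3+\tfrac1{15}v^5,
\]
where the second step uses $v^2(v-2)^2\ge0$. We draw three consequences.
\begin{enumerate}[(a)]
\item Since $v+\frac1{15}v^5\ge\frac12v^3$, we get $\varrho\ge\frac54v^3$.
\item Since $\frac14+\frac1{15}v^5\ge\frac1{24}v^3$, we get $\varrho-v-v^3\ge1$.
\item Since $2v+\frac12v^3\ge2v^2$ and $\frac14v^3+\frac1{15}v^5\ge\frac14v^4$, we get $\varrho+v\ge(1+\frac12v^2)^2$.
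\end{enumerate}
The first inequality in \eqref{eq_two} is (a). By (b) and (c), the left side of the second is at least $\bigl(1-(1+\frac12v^2)u\bigr)^2\ge0$. \qed

\begin{thebibliography}{99}\small
\bibitem{Bu} D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.} 12, 1984.
\bibitem{CV} J.~Y. Campbell and L.~M. Viceira. Consumption and portfolio decisions when expected returns are time varying. \emph{Quart. J. Econ.} 114, 1999.
\bibitem{ChV} G. Chacko and L.~M. Viceira. Dynamic consumption and portfolio choice with stochastic volatility in incomplete markets. \emph{Rev. Financ. Stud.} 18, 2005.
\bibitem{EL} D.~J. Eccles and R. Lee. Portfolio optimization with interacting fast and slow latent drift factors. arXiv:2607.01705, 2026.
\bibitem{El} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
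\bibitem{Fo} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.
\bibitem{FH} J.-P. Fouque and R. Hu. Asymptotic optimal strategy for portfolio optimization in a slowly varying stochastic environment. \emph{SIAM J. Control Optim.} 55, 2017. Numbering follows arXiv:1603.03538.
\bibitem{FHS} J.-P. Fouque, R. Hu and R. Sircar. Sub- and super-solution approach to accuracy analysis of portfolio optimization asymptotics in multiscale stochastic factor markets. \emph{SIAM J. Financial Math.} 13, 2022.
\bibitem{FSZ} J.-P. Fouque, R. Sircar and T. Zariphopoulou. Portfolio optimization and stochastic volatility asymptotics. \emph{Math. Finance} 27, 2017.
\bibitem{Go} C. Gollier. Optimal dynamic portfolio risk with first-order and second-order predictability. \emph{Contrib. Theor. Econ.} 4, 2004.
\bibitem{KZ} S. K\"allblad and T. Zariphopoulou. On the Black's equation for the risk tolerance function. arXiv:1705.07472, 2017.
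\bibitem{KS} D. Kramkov and M. S\^irbu. Sensitivity analysis of utility-based prices and risk-tolerance wealth processes. \emph{Ann. Appl. Probab.} 16, 2006.
\bibitem{LMZ} K. Larsen, O. Mostovyi and G. \v Zitkovi\'c. An expansion in the model space in the context of utility maximization. \emph{Finance Stoch.} 22, 2018.
\bibitem{LM} L.~S. Larsen and C. Munk. The costs of suboptimal dynamic asset allocation. \emph{J. Econ. Dyn. Control} 36, 2012.
\bibitem{LS} M. Lorig and R. Sircar. Portfolio optimization under local-stochastic volatility: coefficient Taylor series approximations and implied Sharpe ratio. \emph{SIAM J. Financial Math.} 7, 2016.
\bibitem{Me} R.~C. Merton. Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econ. Theory} 3, 1971.
\bibitem{MM} A. Moreira and T. Muir. Should long-term investors time volatility? \emph{J. Financ. Econ.} 131, 2019.
\bibitem{MS} O. Mostovyi and M. S\^irbu. Sensitivity analysis of the utility maximisation problem with respect to model perturbations. \emph{Finance Stoch.} 23, 2019.
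\end{thebibliography}

\end{document}
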